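# A Critical Information Exponent for Learning a Single Index Model from Anisotropic Data with Vanilla SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what vanilla Stochastic Gradient Descent (SGD) learns about a Single Index Model (SIM) with anisotropic Gaussian inputs when samples are unlimited. For a ReLU neuron trained on the correlation loss, we prove that the weights converge in direction, almost surely and for every learning rate, to a ridge regression vector. Strong recovery therefore holds if and only if the index is an eigenvector of the covariance. We then show that weak recovery is governed by a critical exponent, which depends only on the covariance and the index. Links with information exponent $k$ above it are learned from polynomially many samples. In high dimension, links below it are never learned, at any time or learning rate. The threshold is $\kappa^2\omega^2=4k(k-1)$ for a spike of strength $\kappa$ and alignment $\omega$, and $a=k/(k+1)$ for the spectrum $\lambda_i=i^{-a}$ with a flat index.

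## 1 Introduction

In a Single Index Model, the label depends on the input $x\in\mathbb R^d$ only through a projection $\langle x,w^*\rangle$. For isotropic Gaussian inputs, the information exponent $k$ of the link function sets the time that online SGD needs to find $w^*$ (Ben Arous et al., 2021). The larger the exponent, the longer the search.

Braun, Minh and Imaizumi (2025), hereafter BMI, consider inputs with a general covariance $Q$. They train a ReLU neuron by vanilla SGD, which uses no normalization and no estimate of $Q$. They obtain weak recovery when $\|Q^{1/2}w^*\|$ is of constant order and the learning rate is tuned. They also expect their analysis to extend to small $\|Q^{1/2}w^*\|$, and they give a heuristic argument for strong recovery.

Their algorithm has an unusual feature. The loss is homogeneous and has no minimizer, so the weights escape to infinity. This leads to the following question:

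*In which direction does vanilla SGD escape, and how close does it come to the index along the way?*

We show that it escapes along a ridge regression vector, although the algorithm has no regularizer (Theorem 1). The implicit penalty can be so large that no iterate ever correlates with the index. Theorem 2 gives matching conditions for success and failure, so neither of the expected extensions holds in general. Two consequences go against the usual picture.

- **A larger information exponent can help.** With $\lambda_i=i^{-3/4}$ and a flat index, SGD learns the Hermite link of degree four and never learns the one of degree two.
- **Alignment with a spike can hurt.** As the alignment between spike and index increases, SGD first succeeds, then fails, then succeeds again.

The main difficulty is that the landscape can have both an informative and an uninformative attractor. We must determine which one SGD reaches, over an infinite horizon and even when noise dominates the early steps. We do so by constructing an invariant quadratic cone that contains the random initialization and excludes every informative direction.

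### 1.1 Related work

**Single Index Model.** The closest negative result is due to Mousavi-Hosseini et al. (2023). For $k>2$ and a perfectly aligned spike of moderate strength, they show that spherical gradient flow on the squared loss stays near the equator. The cause is the second moment of the neuron's output, which is absent from the correlation loss. For phase retrieval, Braun, Loureiro, Minh and Imaizumi (2025) find slow convergence on power-law data. Braun et al. (2026) find a misalignment caused by a spike, from which gradient descent later recovers. Barzilai and Shamir (2026) prove lower bounds for vanilla SGD up to a finite horizon set by the information exponent. The failure proved here is permanent, holds for every learning rate, and is matched by a positive result.

**Training dynamic.** Gradient flow on a homogeneous correlation objective is known to align with critical points on the sphere (Maennel et al., 2018; Kumar and Haupt, 2024). Theorem 1 proves a stochastic counterpart for this model and identifies the limit, and Theorem 2 addresses which critical point is selected. We use the idea that norm growth acts as a decaying step size (Arora et al., 2019), together with standard stochastic approximation arguments (Benaïm, 1999). Our cone is inspired by the Kalman–Yakubovich–Popov lemma (see Rantzer, 1996) and by the quadratic cones of Smith (1980), but we verify its properties directly.

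### 1.2 Notations

For $H\succeq0$, write $\|w\|_H^2=\langle w,Hw\rangle$. The symbol $\mathbb E_t$ is expectation given the trajectory up to time $t$, and $\Delta Y_t=Y_{t+1}-Y_t$. For a function $Y$ of the weights, $Y_t=Y(w^{(t)})$. Constants $c,C>0$ may change from line to line. They depend only on the link and on the constants $A,\delta$ below.

## 2 Learning a SIM

**Model.** We observe i.i.d. samples
$$x^{(t)}\sim\mathcal N(0,Q),\qquad y^{(t)}=f\big(\langle x^{(t)},w^*\rangle/\|w^*\|_Q\big),\qquad \|w^*\|=1 .$$

**Assumption 1.** We have $d\ge2$, $\|Q\|=1$ and $\ell:=\lambda_{\min}(Q)\ge d^{-A}$ for a constant $A$.

For fixed $d$, this is a normalization together with $Q\succ0$. No alignment between $Q$ and $w^*$ is assumed.

**Learning method.** We use the algorithm of BMI. It trains the neuron $\sigma(\langle w,x\rangle)$, with $\sigma$ the ReLU, on the loss $1-y\hat y$.

- Draw $w'\sim\mathcal N(0,I_d)$ and set $w^{(0)}=rw'/\|w'\|$.
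- Set $w^{(t+1)}=w^{(t)}+\eta\xi_t$, where $\xi_t=y^{(t)}\mathbf 1\{\langle w^{(t)},x^{(t)}\rangle>0\}\,x^{(t)}$.

Almost surely no iterate is zero. Progress is measured by $m_t=m(w^{(t)})$, where
$$m(w)=\frac{\langle b,w\rangle}{\|w\|_Q},\qquad b=\frac{Qw^*}{\|w^*\|_Q}.$$
This is the correlation between $\langle w,x\rangle$ and $\langle w^*,x\rangle$. Note that $\ell\le\|b\|^2\le1$.

**Remark 1.** The sequence $w^{(t)}/\eta$ follows the same recursion with learning rate one. In all proofs we therefore take $\eta=1$ and initial norm $r/\eta$.

## 3 Main Results

### 3.1 Notation and Assumptions

Let $\phi(m)=\mathbb E f(z)\sigma(z')$, where $z,z'$ are standard Gaussians with correlation $m$. In terms of normalized Hermite coefficients, $\phi(m)=\sum_j f_j\sigma_jm^j$. Since $\sigma_j=0$ for odd $j\geq3$, the neuron does not see these degrees, and we consider even exponents.

**Assumption 2.** The link $f$ is $C^2$, $f''$ has polynomial growth, and $\mathbb Ef(z)=0$. The information exponent $k=\min\{j:f_j\ne0\}$ is even, and $m\phi'(m)>\phi(m)>0$ on $(0,1]$.

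Then $\phi$ is even and analytic on $(-1,1)$, and $\phi(m)\ge c|m|^k$. Gaussian integration by parts gives $\phi''(m)=(2\pi)^{-1/2}\mathbb Ef''(\sqrt{1-m^2}\,z)$, so $\phi\in C^2[-1,1]$. The function
$$p(m)=m\phi'(m)/\phi(m)$$
extends continuously to $[-1,1]$, with $p(0)=k$ and $\min p>1$.

**Examples of link functions.** The Hermite link $f=\operatorname{sign}(\sigma_k)H_k$ has $p\equiv k$. The bounded link $f(z)=e^{-1/2}-\cos z$ has $k=2$ and $\phi''>0$, so it also qualifies.

Assumption 2 gives $\mathbb E[zf(z)\sigma'(z')]=(1-m^2)\phi'+m\phi\ge cm^{k-1}$ on all of $[0,1]$. This is the condition that BMI propose for strong recovery, with the sign under which the update increases the correlation.

**The ridge path.** For $\gamma>0$, let $\beta_\gamma=(Q+\gamma I)^{-1}b$. This is the population ridge regression of $\langle x,w^*\rangle/\|w^*\|_Q$ on $x$. Let $\lambda_i$ be the eigenvalues of $Q$, and let $\theta_i$ be the coordinates of the unit vector $Q^{1/2}w^*/\|w^*\|_Q$ in the eigenbasis. Define
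$$S(\gamma)=\langle b,\beta_\gamma\rangle=\sum_i\frac{\theta_i^2\lambda_i}{\lambda_i+\gamma},\qquad \rho(\gamma)=-\frac{\gamma S'(\gamma)}{S(\gamma)}=\frac{\gamma\|\beta_\gamma\|^2}{S(\gamma)}.$$
Thus $S(\gamma)$ measures the share of the signal carried by eigenvalues above $\gamma$, and $\rho$ is its local decay exponent. We have $S=\|\beta_\gamma\|_Q^2+\gamma\|\beta_\gamma\|^2$, and $\rho$ is a weighted average of the numbers $\gamma/(\lambda_i+\gamma)$. Hence
$$\frac{\|\beta_\gamma\|_Q^2}{\gamma\|\beta_\gamma\|^2}=\frac1\rho-1,\qquad m(\beta_\gamma)^2=\frac{S}{1-\rho},\qquad \frac{\gamma}{1+\gamma}\le\rho\le\frac\gamma{\ell+\gamma}.\tag{3.1}$$

### 3.2 The limit of vanilla SGD

**Theorem 1.** *Under Assumptions 1 and 2, the set*
$$\Gamma=\{\gamma>0:\ \rho(\gamma)\,p(m(\beta_\gamma))=1\}$$
*is finite. For every $\eta>0$ and $w^{(0)}\neq0$, almost surely $w^{(t)}/t$ converges to a nonzero multiple of $\beta_{\gamma_\infty}$, for a possibly random $\gamma_\infty\in\Gamma$. In particular, $\lim|m_t|=1$ if $w^*$ is an eigenvector of $Q$, and $\lim|m_t|<1$ otherwise.*

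The proof is in Appendix C.

**Remark 2.** The simulations described by BMI use $Q=I_d$ or a spike equal to $w^*$. In both cases $w^*$ is an eigenvector, so the bias does not appear.

### 3.3 The threshold for weak recovery

We now consider a sequence of problems with $d\to\infty$ and with $f$ and $A$ fixed. The parameters $r,\eta>0$ may depend on $d$ arbitrarily.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and fix $\delta\in(0,1)$.*

1. *Suppose that $\rho(\gamma)\ge1/k+\delta$ for every $\gamma$ with $S(\gamma)\le\delta$. Then $\lim_t|m_t|\ge c$ almost surely. With probability $1-o(1)$, we have $|m_t|\ge c$ for some $t\le d^{C}(1+r^2/\eta^2)$.*

2. *Suppose that some $\gamma=\gamma_d$ satisfies*
$$\rho(\gamma)\le\frac1k-\delta,\qquad S(\gamma)\to0,\qquad \frac{\operatorname{tr}\big(Q^2(Q+\gamma I)^{-1}\big)}{\log d}\to\infty .\tag{3.2}$$
*Then, with probability $1-o(1)$,*
$$\sup_{t\ge0}m_t^2\le6S(\gamma)\qquad\text{and}\qquad\gamma_\infty>\gamma .$$
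*For the Hermite link, this also holds without the condition $S(\gamma)\to0$.*

**Remark 3 (critical exponent).** Define $k_c\in[1,\infty]$ by
$$\frac1{k_c}=\lim_{\delta\to0}\ \liminf_{d\to\infty}\ \inf\{\rho(\gamma):S(\gamma)\le\delta\}.$$
If $k>k_c$, part (1) applies for all large $d$. If $k<k_c$, the first two conditions of (3.2) hold along a subsequence. By (3.1) they force $\gamma\le1$, so the third holds whenever $\|Q\|_F^2\gg\log d$. For all such covariances, only the case $k=k_c$ is left undecided.

**Remark 4.** Jensen's inequality gives $S(\gamma)\ge(1+\gamma/\|w^*\|_Q^2)^{-1}$. If $\|w^*\|_Q$ is of constant order, as in BMI, then small $S$ forces large $\gamma$, and $k_c=1$. Part (1) then gives weak recovery without tuning $\eta$. We have not optimized the exponent $C$. Since whitened inputs fall under this case, the failure in part (2) is due to the algorithm.

**Remark 5.** For the Hermite link, $\Gamma$ is the set of critical points of $\gamma S(\gamma)^k$, and $\lim m_t^2=\frac k{k-1}S(\gamma_\infty)$. Up to the margin $\delta$, part (2) says that in high dimension SGD selects the largest critical point. This is the least accurate one.

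## 4 Proof of Theorem 2

Section 4.1 treats the population gradient, Section 4.2 the growth of the weights, and Section 4.3 the noise.

### 4.1 Analysis of the Population Dynamics

Write $N=\|w\|$, $R=\|w\|_Q$ and $\Phi(w)=\mathbb E\,y\sigma(\langle w,x\rangle)=R\phi(m)\ge0$. Then $\mathbb E_t\xi_t=\nabla\Phi(w^{(t)})$. With $p=p(m)$ and $\alpha=(p-1)\phi(m)/R\geq0$,
$$\nabla\Phi=\phi'(m)b-\alpha Qw,\qquad \alpha R^2=(p-1)\Phi,\qquad\phi'(m)\langle b,w\rangle=p\Phi.\tag{4.1}$$
In particular $\langle w,\nabla\Phi\rangle=\Phi$ and $\|\nabla\Phi\|\le C$. Set
$$F=\Phi/N,\qquad g=\nabla\Phi-Fw/N=N\nabla F.$$
Both are scale invariant, and $g\perp w$.

#### 4.1.1 Stationary directions

**Lemma 1.** *Let $\|w\|=1$, $m(w)\neq0$ and $\gamma=R^2/(p-1)$.*

*(a) If $g(w)=0$, then $w$ is a multiple of $\beta_\gamma$, $\gamma\in\Gamma$, and $\nabla\Phi(w)=\alpha\gamma w$.*

*(b) Under the hypothesis of Theorem 2(1), there is a constant $c_*>0$ such that $|m(w)|\le c_*$ implies $\|g(w)\|\ge c_*F(w)$.*

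*Proof.* By (4.1), $F=\alpha\gamma$ and $g=\phi'(m)b-\alpha(Q+\gamma I)w$. Hence
$$v:=\frac{\phi'(m)}{\alpha}\beta_\gamma=w+\frac1\alpha(Q+\gamma I)^{-1}g.$$
If $g=0$, then $v=w$, and (3.1) gives $1/\rho-1=R^2/\gamma=p-1$. This proves (a).

For (b), suppose that $|m|\le c_*$ and $\|g\|<c_*\alpha\gamma$. Then $\|v-w\|\le c_*$ and $\|v-w\|_Q\le c_*\sqrt\gamma\le Cc_*R$. By (3.1),
$$S(\gamma)\le m(v)^2\le Cc_*^2,\qquad 1/\rho(\gamma)-1=(p(m)-1)(1+O(c_*)).$$
Since $p(0)=k$, this contradicts the hypothesis when $c_*$ is small. ∎

#### 4.1.2 An invariant cone

**Lemma 2.** *Under the hypotheses of Theorem 2(2), for large $d$ there are symmetric matrices $B,P$ with the following properties, where $V(w)=\langle w,Pw\rangle$.*

*(a) We have $\frac\ell4I\preceq B\preceq I$, $\ 0\preceq B-P\preceq4B$ and $\|Pw\|\le5\|w\|_B$. Moreover $\operatorname{tr}(B-P)\le C\log d$, and $\Lambda:=\operatorname{tr}(BQ)$ satisfies $\Lambda/\log d\to\infty$.*

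*(b) If $w\ne0$ and $V(w)\ge0$, then*
$$m(w)^2\le6S(\gamma),\qquad\langle Pw,\nabla\Phi\rangle\ge c\Phi+\alpha\gamma V,\qquad\langle Bw,\nabla\Phi\rangle\le C\Phi .$$

*Proof.* **Construction.** Let $h=\delta/100$. Round each eigenvalue of $Q$ down to an integer power of $1+h$. This gives a matrix $\tilde Q$ with $\tilde Q\preceq Q\preceq(1+h)\tilde Q$ and at most $C\log d$ distinct eigenvalues. Let $\Pi$ be the orthogonal projection onto the span of the components of $b$ in the eigenspaces of $\tilde Q$. It commutes with $\tilde Q$, fixes $b$, and has rank at most $C\log d$. Set
$$D=\tilde Q+\gamma I,\quad\tilde\beta=D^{-1}b,\quad\tilde S=\langle b,\tilde\beta\rangle,\quad\tilde\rho=\frac{\gamma\|\tilde\beta\|^2}{\tilde S},\quad\nu=\frac1{1-\tilde\rho}.$$
We have $S\le\tilde S\le(1+h)S$ and $\tilde\rho\le(1+h)^2\rho\le1/k-\delta/2$. Therefore $1<\nu\le\frac k{k-1}-\frac\delta2<2$. Define
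$$B=\Pi+\tilde QD^{-1}(I-\Pi),\qquad H=D^{-1}\Pi-\frac{\tilde\beta\tilde\beta^\top}{\tilde S},\qquad P=B-2\nu\gamma H .$$

The matrix $D^{1/2}HD^{1/2}$ is the orthogonal projection onto the part of the range of $\Pi$ orthogonal to $D^{-1/2}b$. Thus $Hb=0$ and $0\preceq\gamma H\preceq\Pi\preceq B$. It follows that $Pb=Bb=b$ and $0\preceq B-P\preceq4\Pi$. Also
$$I\succeq B\succeq\tilde QD^{-1}\succeq\tfrac12Q(Q+\gamma I)^{-1}.$$
Together with $\gamma\le1$ and (3.2), these facts give (a).

**The cone is uninformative.** Let $v=\Pi w$ and $v'=w-v$, so that $\|v\|_{\tilde Q}^2+\|v'\|_{\tilde Q}^2\le R^2$. From $\gamma D^{-1}\succeq I-\tilde Q/\gamma$ and Cauchy–Schwarz,
$$\gamma\langle w,Hw\rangle\ge(1-\tilde\rho)\|v\|^2-\|v\|_{\tilde Q}^2/\gamma .$$
We also have $\|w\|_B^2\le\|v\|^2+\|v'\|_{\tilde Q}^2/\gamma$. Hence $V\le-\|v\|^2+4R^2/\gamma$, and $V\ge0$ implies
$$\gamma\|v\|^2\le4R^2.\tag{4.2}$$
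It follows that $\langle b,w\rangle^2=\langle b,v\rangle^2\le\tilde S\|v\|_D^2\le5\tilde SR^2\le6SR^2$.

**The gradient points inward.** Expanding $P$ gives
$$\langle Pw,Dw\rangle=\|v\|_D^2+\|v'\|_{\tilde Q}^2-2\nu\gamma\|v\|^2+\frac{2\nu\gamma}{\tilde S}\langle\tilde\beta,v\rangle\langle b,v\rangle .$$
By Cauchy–Schwarz, the last term is at most
$$2\nu\sqrt{\gamma\tilde\rho}\,\|v\|\|v\|_D\le\nu\gamma\|v\|^2+\nu\tilde\rho\|v\|_D^2 .$$
Since $1+\nu\tilde\rho=\nu$, we obtain the key inequality
$$\langle Pw,Dw\rangle\le\nu\|v\|_{\tilde Q}^2+\|v'\|_{\tilde Q}^2\le\nu R^2 .$$

It remains to undo the rounding. By (4.2),
$$\|Pw\|_D\le\|Bw\|_D+4\gamma\|D^{-1/2}v\|\le(R^2+\gamma\|v\|^2)^{1/2}+4\sqrt\gamma\|v\|\le11R .$$
Since $0\preceq Q-\tilde Q\preceq h\tilde Q$, this gives $|\langle Pw,(Q-\tilde Q)w\rangle|\le11hR^2$. Using $Pb=b$ and (4.1),
$$\langle Pw,\nabla\Phi\rangle\ge\Big(\frac p{p-1}-\nu-11h\Big)\alpha R^2+\alpha\gamma V .$$
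Either $m^2\le6S\to0$ or $p\equiv k$. In both cases $\frac p{p-1}\ge\frac k{k-1}-\frac\delta8$ for large $d$, so the bracket is at least $\delta/4$. As $\alpha R^2\ge c\Phi$, the second claim of (b) follows.

Finally, $B$ commutes with $\tilde Q$, so $\|Bw\|_Q\le2R$. Then $\langle Bw,\nabla\Phi\rangle\le p\Phi+2\alpha R^2\le C\Phi$. ∎

### 4.2 Control of the growth of $\|w^{(t)}\|$

The next lemma shows that the weights become large in polynomial time, and that the noise then has a summable effect on their direction. It is proved in Appendix B.

**Lemma 3.** *There are constants $C_0,C$ and a number $F_*\ge d^{-C}$ such that the following holds for all $K\ge d^{C_0}$ and $w^{(0)}\ne0$. There is a stopping time $\tau$ with $\mathbb E\tau\le d^C(K^4+N_0^2)$ and $F_\tau\ge F_*$. With probability at least $1-d^CK^{-1/2}$:*

*(a) $\sum_{t\ge\tau}N_t^{-2}\le K^{-1/2}$;*

*(b) $|F_t-G_t|\le F_*/2$ for all $t\ge\tau$, where $G_t=F_\tau+\sum_{\tau\le s<t}\|g_s\|^2/N_s$;*

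*(c) $\log N_t\le\log N_\tau+1+\sum_{\tau\le s<t}F_s/N_s$ for all $t\ge\tau$.*

*Proof of Theorem 2(1).* The limiting direction in Theorem 1 has $g=0$ and $F>0$ (Appendix C). Lemma 1(b) then gives $\lim|m_t|>c_*$.

For the time bound, take $K$ to be a large power of $d$ and work on the event of Lemma 3. There $F_*\le G_t\le2F_t\le C$. Let $\tau_1$ be the first $t\ge\tau$ with $|m_t|>c_*$. For $\tau\le t<\tau_1$, Lemma 1(b) gives
$$\log\frac{G_{t+1}}{G_t}\ge\log\Big(1+\frac{c_*^2F_t}{2N_t}\Big)\ge c\,\frac{F_t}{N_t}.$$
Hence $\sum_{\tau\le t<\tau_1}F_t/N_t\le C\log d$. By (c), $N_t\le d^CN_\tau$ on this interval. Each term of the sum is then at least $d^{-C}/N_\tau$, so $\tau_1-\tau\le d^CN_\tau$. Since $\mathbb EN_\tau\le N_0+C\sqrt d\,\mathbb E\tau$, Markov's inequality concludes the proof. ∎

### 4.3 Analysis of the noisy dynamic

We now prove Theorem 2(2) by showing that $V_t\ge0$ for all $t$. Write $B_t=\|w^{(t)}\|_B^2$. Fix an integer $n$. We let $d\to\infty$ first and $n\to\infty$ afterwards, and constants do not depend on $n$.

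#### 4.3.1 The first $n$ steps

Consider the $n+1$ independent Gaussian vectors $w'/\sqrt{\operatorname{tr}B}$ and $x^{(s)}/\sqrt\Lambda$, $s<n$. Since $B,Q\preceq I$, their Gram matrix for $B$ has mean $I_{n+1}$ and entries of variance at most $2/\Lambda$. Their Gram matrix for $B-P$ is positive semidefinite, with expected trace at most $Cn\log d/\Lambda$. The two matrices therefore converge in probability to $I_{n+1}$ and $0$.

For $t\le n$, the iterate $w^{(t)}$ is a linear combination of these vectors. So with probability $1-o(1)$, we have $V_t\ge B_t/2$ for all $t\le n$, and
$$B_n\ge\frac\Lambda2\sum_{s<n}(y^{(s)})^2\,\mathbf 1\{\langle w^{(s)},x^{(s)}\rangle>0\}.$$
By Lemma 4 in Appendix A, each summand exceeds $c$ with conditional probability at least $c$. Comparison with a binomial variable shows that, with probability at least $1-C/n-o(1)$,
$$V_t\ge B_t/2\quad(t\le n),\qquad B_n\ge cn\Lambda .\tag{4.3}$$
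From now on we condition on a trajectory up to time $n$ that satisfies (4.3).

#### 4.3.2 The remaining steps

We have $\Delta V_t=2\langle Pw^{(t)},\xi_t\rangle+V(\xi_t)$, and similarly for $B_t$. Lemmas 2(a) and 4 give
$$\mathbb E_tV(\xi_t)\ge c\Lambda-C\log d\ge c\Lambda/2 .$$
So the noise also pushes the weights into the cone. Combining this with Lemma 2(b), whenever $V_t\ge0$,
$$\mathbb E_t\Delta V_t\ge c_1(\Phi_t+\Lambda),\qquad\mathbb E_t\Delta B_t\le C(\Phi_t+\Lambda),$$
for a constant $c_1\le1/2$. By Lemmas 2(a) and 4, both increments have conditional variance at most $C(B_t+\Lambda^2)$.

Let $M_t\in\mathbb R^2$ be the martingale part of $(V_t,B_t)$, with $M_n=0$. Put
$$J_t=B_n+\sum_{n\le s<t}(\Phi_s+\Lambda),\qquad\tau'=\inf\{t\ge n:\|M_t\|>c_1J_t\}.$$
Induction on $t$ gives $V_t\ge c_1J_t-\|M_t\|\ge0$ and $B_t\le CJ_t$ for $n\le t<\tau'$. It remains to bound $\mathbb P(\tau'<\infty)$.

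Since $J_{s+1}$ is known at time $s$, the process $\tilde M_t=\sum_{n\le s<t\wedge\tau'}\Delta M_s/J_{s+1}$ is a martingale. Summation by parts gives $\|M_t\|\le2J_t\sup_s\|\tilde M_s\|$ for $t\le\tau'$. So $\tau'<\infty$ implies $\sup_s\|\tilde M_s\|>c_1/2$. The total conditional variance of $\tilde M$ satisfies
$$\langle\tilde M\rangle_\infty\le C\sum_{n\le t<\tau'}\Big(\frac{\Lambda^2}{J_{t+1}^2}+\frac1{J_{t+1}}\Big).$$
As $J_t\ge B_n+(t-n)\Lambda$, the first terms sum to at most $\Lambda/B_n\le C/n$.

For the second terms, apply Lemma 3 to the chain started at time $n$, with $K$ a large power of $d$. With probability $1-o(1)$, conclusion (a) holds and $\tau-n\le d^C(1+N_n^2)\le d^CB_n$. The last bound uses (4.3) and $B_n\ge\ell N_n^2/4$. On this event,
$$\sum_{n\le t<\tau}\frac1{J_{t+1}}\le\frac1\Lambda\log\Big(1+\frac{(\tau-n)\Lambda}{B_n}\Big)\le\frac{C\log d}\Lambda=o(1),$$
$$\sum_{\tau\le t<\tau'}\frac1{J_{t+1}}\le\frac C\ell\sum_{t\ge\tau}N_t^{-2}=o(1).$$
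Neither bound depends on $r/\eta$. Thus $\langle\tilde M\rangle_\infty\le C/n$ with probability $1-o(1)$.

Lenglart's inequality states that, for all $u,v>0$,
$$\mathbb P\big(\sup_s\|\tilde M_s\|\ge u\big)\le v/u^2+\mathbb P\big(\langle\tilde M\rangle_\infty>v\big).$$
It yields $\mathbb P(\tau'<\infty)\le C/n+o(1)$. Since $n$ is arbitrary, $V_t\ge0$ for all $t$ with probability $1-o(1)$. Lemma 2(b) then gives $\sup_tm_t^2\le6S(\gamma)$.

On the same event, the limiting direction $z$ of Theorem 1 satisfies $V(z)\ge0$ and $\nabla\Phi(z)=\alpha\gamma_\infty z$. Lemma 2(b) gives $\alpha(\gamma_\infty-\gamma)V(z)\ge c\Phi(z)>0$. Hence $\gamma_\infty>\gamma$. ∎

## 5 Examples

We compute the threshold in two standard models, under Assumption 2. We say that SGD *succeeds* if the conclusion of Theorem 2(1) holds for large $d$. We say that it *fails* if $\sup_t|m_t|\to0$ in probability for all sequences $r,\eta$.

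In both models we use the following observation. If $\lambda_1=1$ and $\theta_1^2\ge c$, then SGD succeeds. Indeed, $S\ge c/(1+\gamma)$, so $\rho\ge1-S/c$ by (3.1).

**Alignment can hurt.**

**Corollary 1.** *Let $Q=(I+\kappa uu^\top)/(1+\kappa)$, with $\|u\|=1$ and $1\ll\kappa\ll\sqrt{d/\log d}$. Let $\omega=\langle u,w^*\rangle$.*

1. *If $\limsup\kappa^2\omega^2<4k(k-1)$, SGD succeeds.*
2. *If $\liminf\kappa^2\omega^2>4k(k-1)$ and $\kappa\omega^2\to0$, SGD fails. With probability $1-o(1)$, $\sup_tm_t^2=O(\kappa\omega^2)$.*
3. *If $\liminf\kappa\omega^2>0$, SGD succeeds.*

*Proof.* Here $\ell=1/(1+\kappa)$ and $\theta_1^2=\omega^2/(\omega^2+\ell(1-\omega^2))$. In case (3), $\theta_1^2\ge c$ and the observation applies.

In the other cases, $\theta_1^2\sim\kappa\omega^2\to0$. Put $q=\gamma/(1+\gamma)$ and $q'=\gamma/(\ell+\gamma)$. Direct computation gives
$$S=\theta_1^2(1-q)+(1-\theta_1^2)(1-q'),\qquad\rho=\frac{\zeta q^2+q'^2}{\zeta q+q'},\qquad\zeta=\frac{\omega^2}{\ell^2(1-\omega^2)}\sim\kappa^2\omega^2 .$$
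The inequality $\frac{\zeta q^2+1}{\zeta q+1}>\frac1k$ is equivalent to $\zeta q(\frac1k-q)<1-\frac1k$. It holds for all $q\in[0,1]$ exactly when $\zeta<4k(k-1)$, and the worst case is $q=1/(2k)$.

In case (1), $S\le\delta$ forces $q'\ge1-2\delta$. Then $\rho\ge(1-2\delta)^2\frac{\zeta q^2+1}{\zeta q+1}$, and Theorem 2(1) applies for small $\delta$.

In case (2), choose $q=1/(2k)$. Then $q'\to1$, $\limsup\rho<1/k$ and $S=O(\kappa\omega^2+1/\kappa)=O(\kappa\omega^2)$. Since $\|Q\|_F^2\ge d\ell^2\gg\log d$, Theorem 2(2) applies. ∎

**A larger information exponent can help.**

**Corollary 2.** *Let $Q=\operatorname{diag}(i^{-a})_{i\le d}$ with fixed $a>0$, and let $|w_i^*|=d^{-1/2}$ for all $i$. SGD succeeds if $a<k/(k+1)$ or $a>1$. It fails if $k/(k+1)<a<1$, and then $\sup_tm_t^2=O(d^{a-1}\log^2d)$ with probability $1-o(1)$.*

*Proof.* Here $\theta_i^2=\lambda_i/\operatorname{tr}Q$. If $a>1$, then $\theta_1^2\ge c$ and the observation applies.

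Let $a<1$. Write $\gamma=J^{-a}$, $\psi(x)=x^{-a}/(1+x^a)$ and $\chi(x)=x^a/(1+x^a)$. Then
$$S\operatorname{tr}Q=\operatorname{tr}\big(Q^2(Q+\gamma I)^{-1}\big)=J^{-a}\sum_{i\le d}\psi(i/J),\qquad\rho=\frac{\sum_{i\le d}(\psi\chi)(i/J)}{\sum_{i\le d}\psi(i/J)}.$$
Let $\bar\rho(L)=\int_0^L\psi\chi\big/\int_0^L\psi$, and let $L\to\infty$. If $a\le1/2$, then $\psi$ is not integrable at infinity and $\bar\rho(L)\to1$. If $a>1/2$, substituting $y=x^a$ and integrating by parts gives
$$\bar\rho(L)\to\frac{\int_0^\infty y^{1/a-1}(1+y)^{-2}\,dy}{\int_0^\infty y^{1/a-2}(1+y)^{-1}\,dy}=\frac{1-a}a .$$

Suppose that $a>k/(k+1)$, and take $J=(\log d)^{2/(1-a)}$. The functions $\psi$ and $\psi\chi$ are decreasing and integrable, so their Riemann sums converge. Hence $\rho\to(1-a)/a<1/k$ and $S\operatorname{tr}Q\asymp\log^2d$. Since $\operatorname{tr}Q\asymp d^{1-a}$, Theorem 2(2) applies.

Suppose that $a<k/(k+1)$. The function $\psi$ is log-convex, so $\psi(i/J)\big/\int_{(i-1)/J}^{i/J}\psi$ increases with $i$. As $\chi$ also increases, Chebyshev's association inequality gives $\rho\ge\bar\rho(d/J)$ for every $J>0$. Moreover $S\ge\ell/(\ell+\gamma)=1/(1+(d/J)^a)$, so small $S$ forces large $d/J$. The limit of $\bar\rho$ exceeds $1/k$, and Theorem 2(1) applies. ∎

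## 6 Conclusion

On anisotropic inputs, vanilla SGD with the correlation loss converges to a ridge solution whose penalty is set by the link, the covariance and the index. Whether this solution is informative depends on how the information exponent compares with $k_c$. Below this value, in high dimension, no number of samples, constant learning rate or stopping rule gives weak recovery.

Our results do not cover the critical case $k=k_c$, links with information exponent one, or traps that violate the trace condition in (3.2). It would also be useful to know whether interactions between neurons remove the trap.

# Supplementary Material

## A Technical lemma

**Lemma 4.** *Let $w\ne0$ and $\xi=y\mathbf 1\{\langle w,x\rangle>0\}x$. Then $\mathbb P(|y|>c,\ \langle w,x\rangle>0)\ge c$. For every $H\succeq0$,*
$$\mathbb E\|\xi\|_H^2\ge c\operatorname{tr}(HQ),\qquad\mathbb E\|\xi\|_H^4\le C\operatorname{tr}(HQ)^2 .$$

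*Proof.* Write $y=f(z)$ and $\langle w,x\rangle/R=mz+\sqrt{1-m^2}\,z''$, with $z,z''$ independent standard Gaussians. Since $\phi(\pm1)>0$, the link does not vanish identically on either half-line. If $m\ge0$, the event $\{z>0,\ |f(z)|>c,\ z''>0\}$ proves the first claim. If $m<0$, use $z<0$ instead.

For the moments, linearity and Minkowski's inequality reduce the problem to $H=vv^\top$. The upper bound follows from Cauchy–Schwarz and $\mathbb Ey^8<\infty$. For the lower bound, remove from the event above the set $\{|\langle v,x\rangle|\le\varepsilon\|v\|_Q\}$. This set has probability at most $\varepsilon$, and we take $\varepsilon$ to be a small constant. ∎

## B Proof of Lemma 3

### B.1 Leaving the equator

Let $\mu=c_0\ell/\sqrt d$ for a small constant $c_0$. Let $\tau$ be the hitting time of
$$\mathcal G=\{N\ge K,\ |m|\ge\mu\}.$$
On $\mathcal G$ we have $F\ge F_*:=c\sqrt\ell\,\mu^k$. We build a function with negative drift outside $\mathcal G$.

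Put $X=\langle b,w\rangle$. By (4.1), the bound $|\langle b,Qw\rangle|\le R$, and Lemma 4,
$$\mathbb E_t\Delta(X^2)\ge2\Phi\big(p\ell-(p-1)|m|\big)+c\ell^2,\qquad\mathbb E_t\Delta(N^2)\le2\Phi+Cd .$$
So $W=2\mu^2N^2-X^2$ has drift at most $-c\ell^2$ on $\{|m|<\mu\}$, and at most $CK$ on $\{N<K\}$.

The function $U=(K^2+N^2)^{1/2}$ is convex, and $\langle\nabla U,\nabla\Phi\rangle=\Phi/U\ge0$. Its drift is therefore nonnegative everywhere. Its Hessian is at least $(c/K)I$ on $\{N\le2K\}$, and Lemma 4 gives $\mathbb E\|\xi\|^2\mathbf 1\{\|\xi\|\le K\}\ge c$. So its drift is at least $c/K$ on $\{N<K\}$. For a large constant $C_1$, the function
$$L=W-C_1K^2U$$
thus has drift at most $-c\ell^2$ outside $\mathcal G$.

If $w\notin\mathcal G$, then $|X(w)|\le K+\mu\|w\|$. For $w^+=w+\xi$, this gives $|X(w^+)|\le\mu\|w^+\|+K+2\|\xi\|$. Hence
$$L(w^+)\ge\tfrac12\mu^2\|w^+\|^2-C_1K^2(K+\|w^+\|)-3(K+2\|\xi\|)^2\ge-CK^4\mu^{-2}-24\|\xi\|^2 .$$
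Assume $\tau\geq1$, and let $u_t=\mathbb E(\tau\wedge t)$. We have
$$\mathbb E\max_{s<\tau\wedge t}\|\xi_s\|^2\le\Big(\mathbb E\sum_{s<\tau\wedge t}\|\xi_s\|^4\Big)^{1/2}\le Cd\sqrt{u_t}.$$
Optional stopping gives $c\ell^2u_t\le N_0^2+CK^4\mu^{-2}+Cd\sqrt{u_t}$. Letting $t\to\infty$ proves the bound on $\mathbb E\tau$.

### B.2 Control of the noise

Let $\bar\tau$ be the first $t\ge\tau$ with $N_t<\sqrt K$ or $F_t<F_*/2$. Put $Z=(1+N^2)^{-1/2}$, so that $\nabla Z=-Z^3w$. The first-order Taylor remainder of $Z$ is at most $CZ^3\|\xi\|^2$ when $\|\xi\|\le1/(2Z)$. Otherwise it is at most $1+Z^2\|\xi\|\le CZ^3\|\xi\|^3$. For $\tau\le t<\bar\tau$ and $C_0$ large, it follows that
$$\mathbb E_t\Delta Z_t\le-Z_t^3(\Phi_t-Cd^2)\le-cF_*/N_t^2 .$$
Since $Z\geq0$ and $Z_\tau\le1/K$, optional stopping gives
$$\mathbb E\sum_{\tau\le t<\bar\tau}N_t^{-2}\le\frac C{F_*K},\qquad\mathbb P\big(\bar\tau<\infty,\ N_{\bar\tau}<\sqrt K\big)\le\frac2{\sqrt K}.\tag{B.1}$$

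The function $F$ is bounded, with $\|\nabla F\|\le C/N$ and $\|\nabla^2F\|\le C\ell^{-1/2}N^{-2}$. We use Taylor's formula when $\|\xi_t\|\le N_t/2$, and boundedness otherwise, to get
$$\Big|\Delta F_t-\frac{\langle g_t,\xi_t\rangle}{N_t}\Big|\le\frac{C\|\xi_t\|^2}{\sqrt\ell\,N_t^2}.$$
From $\log(1+x)\le x$, we also have
$$\Delta\log N_t\le\frac{\langle w^{(t)},\xi_t\rangle}{N_t^2}+\frac{\|\xi_t\|^2}{2N_t^2}.$$
The two linear terms have conditional means $\|g_t\|^2/N_t$ and $F_t/N_t$, and conditional variances at most $C/N_t^2$. The quadratic terms have conditional means at most $d^C/N_t^2$.

Apply Doob's inequality to the centered linear terms and Markov's inequality to the quadratic terms. By (B.1), (b) and (c) hold up to and including time $\bar\tau$, except with probability $d^CK^{-1/2}$. Conclusion (b) excludes $F_{\bar\tau}<F_*/2$. By (B.1) again, $\bar\tau=\infty$ and (a) holds, except on a further event of probability $d^CK^{-1/2}$. ∎

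## C Proof of Theorem 1

**The set $\Gamma$.** We have $m(\beta_\gamma)=1$ exactly when $Q(Q+\gamma I)^{-1}w^*$ is parallel to $w^*$. Since $\lambda\mapsto\lambda/(\lambda+\gamma)$ is injective, this means that $w^*$ is an eigenvector. In that case, if $\lambda$ is its eigenvalue, the equation defining $\Gamma$ is $p(1)\gamma=\lambda+\gamma$. It has one solution.

Otherwise $m(\beta_\gamma)\in(0,1)$, so $\rho(\gamma)p(m(\beta_\gamma))$ is analytic on $(0,\infty)$. By (3.1) it is below one for small $\gamma$ and above one for large $\gamma$. Hence $\Gamma$ is finite. By Lemma 1(a), only finitely many unit vectors satisfy $g=0$ and $F>0$.

**Convergence.** Let $K\to\infty$ in Lemma 3, and recall that $F$ is bounded. Almost surely,
$$\sum_tN_t^{-2}<\infty,\qquad\liminf_tF_t>0,\qquad\sum_t\|g_t\|^2/N_t<\infty .\tag{C.1}$$
The strong law for martingales gives
$$w^{(t)}=\sum_{s<t}\nabla\Phi(w^{(s)})+o(t).\tag{C.2}$$
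So $N_t=O(t)$ and $\sum_t1/N_t=\infty$. By (C.1), a subsequence of $z_t=w^{(t)}/N_t$ converges to some $z$ with $g(z)=0$ and $F(z)>0$.

Expanding the map $w\mapsto w/N$ as in Appendix B.2 gives $\Delta z_t=g_t/N_t+\varepsilon_t$. Here $\varepsilon_t$ is a martingale difference with conditional second moment at most $Cd/N_t^2$, plus a remainder of norm at most $C\|\xi_t\|^2/N_t^2$. By (C.1), the series $\sum_t\varepsilon_t$ converges almost surely, and $\Delta z_t\to0$.

Suppose that $z_t$ does not converge to $z$. Since $z$ is an isolated zero of $g$ on the sphere, there is $u>0$ with two properties. The sequence crosses the annulus $\{u\le\|\cdot-z\|\le2u\}$ infinitely often, and $\|g\|\ge g_{\min}>0$ on that annulus. Because $\sum_t\varepsilon_t$ converges, each late crossing has $\sum\|g_t\|/N_t\ge u/2$. It therefore contributes at least $g_{\min}u/2$ to the last series in (C.1), which is a contradiction.

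Thus $z_t\to z$. By (C.2) and the scale invariance of $\nabla\Phi$,
$$w^{(t)}/t\to\nabla\Phi(z)=F(z)z\ne0.$$
Lemma 1(a) identifies $z$ as a multiple of $\beta_{\gamma_\infty}$ with $\gamma_\infty\in\Gamma$. ∎
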